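\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{B\ignorespaces}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\wh}{\widehat{\omega}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A convexity proof of the estimation guarantee for\\ response-dependent missing labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When small events can escape detection, a recorded zero may mean either that nothing happened or that something was missed. Song, Raskutti and Willett introduced the PU-OMM model for such data. They proved that its non-convex loss has, with high probability, a unique local minimizer in the search ball, with error of order $\sqrt{p\log n/n}$. Their proof describes the landscape of the population risk and transfers it to the sample by uniform convergence of gradients and Hessians. We give a short proof that needs neither step. Under their missingness condition, the Hessian of each summand is bounded below by a block-diagonal matrix that does not depend on the parameter and has a positive definite mean. Bernstein's inequality for this one matrix makes the empirical loss strongly convex on the whole ball. Uniqueness, the error bound without its $\log n$ factor, and geometric convergence of projected gradient descent then follow in a few lines, with explicit constants.
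\end{abstract}

\section{Introduction}
Many instruments are more likely to record an event when it is large. A satellite, for instance, will register a major wildfire but may overlook a small one. The resulting data have \emph{response-dependent missing labels}: they understate how often events occur and overstate their typical size. \citet{SRW} correct both biases by combining a logistic model for occurrence, an exponential model for magnitude, and a detection probability that increases with magnitude. They call their method PU-OMM (Positive-Unlabeled Occurrence Magnitude Mixture).

The PU-OMM loss is not convex. The main theorem of \citet[Theorem 2]{SRW} says that it nevertheless has a single local minimizer $\wh$ in the search ball when there are $n\geq Cp\log p$ observations of $p$ features and labels are not missed too often. Moreover, with probability $1-\delta$,
\begin{equation}\label{eq:original}
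\|\wh-\omega_0\|_2\leq \frac{C}{\alpha}\sqrt{\frac{C_Y^2\,p\log(n)\log(C_Y/\delta)}{n}}.
\end{equation}
Here $\omega_0$ is the true parameter, $\alpha$ measures curvature, $C_Y$ controls the size of the response, and $C$ depends on the model parameters.

In this paper we show that the theorem has a simple explanation: under its hypotheses, the empirical loss is \emph{strongly convex on the entire search ball} with high probability. The argument has two steps. (i) We write the loss as an exponential regression loss plus a logistic regression loss minus one correction term, and read off a lower bound on its Hessian that is the same at every point of the ball. (ii) We apply Bernstein's inequality to this lower bound and to the score at $\omega_0$. Both are ordinary sample averages, so no supremum over parameters has to be controlled.

\subsection{Related Work}

\noindent{\bf Landscape analysis:} The closest work is the original proof, and we know of no other proof of the theorem. Following \citet{MBM}, it shows that the population gradient points away from $\omega_0$, bounds the Hessian at $\omega_0$, and uses third derivatives to find a small ball on which the population risk is convex. It then verifies the hypotheses of the uniform convergence theorem of \citet{MBM}, and treats the small ball, its complement and the boundary separately. Our Proposition~\ref{prop:main} replaces all of these steps. We retain two things from \citet{SRW}: the formula for the conditional mean of the response, which we rederive, and the idea that the curvature supplied by the observed magnitudes can absorb the interaction between the two parameters.

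\vspace{1em}
\noindent{\bf Likelihoods for positive-unlabeled data:} For logistic models with known noise rates, \citet{SR} bound the error of stationary points of a penalized likelihood. \citet{SDRB} show that the likelihood has at most one stationary point with high probability, and they also study a convex surrogate. Here the noise rate depends on an unknown parameter, and the convexity we prove belongs to the likelihood itself.

\vspace{1em}
\noindent{\bf Convex M-estimation and concentration:} Bounding the Hessian weights of a generalized linear model from below on a bounded set is a standard device, as is bounding the error by the ratio of score to curvature (see e.g.\ \citealp{NRWY}). In our setting the lower weights can be negative, and the work lies in showing that their conditional means are positive. The analysis of projected gradient descent for strongly convex functions is also classical \citep{Beck}. The only result we import is the vector Bernstein inequality of \citet{PS}.

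\subsection{Contributions}
Our theorems are numbered as in \citet{SRW}. We provide:
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item A parameter-free lower bound on the Hessian of the loss (Proposition~\ref{prop:main});
\item A short proof of the main theorem, under weaker assumptions and without the factor $\log n$ (Theorem~\ref{thm:main}); and
\item Proofs, of a few lines each, of identifiability (Theorem~\ref{thm:id}) and of geometric convergence from any point of the search ball (Theorem~\ref{thm:alg}).
\end{enumerate}

\subsection{Notation}
Let $A(t):=\log(1+e^t)$ and $\sigma(t):=A'(t)=1/(1+e^{-t})$. The function $\sigma'$ is even, decreases on $[0,\infty)$, and is at most $1/4$. The closed Euclidean ball of radius $r$ about the origin of $\R^{2p}$ is $\B_2(r)$. We use $\|\cdot\|_F$ for the Frobenius norm and $\succeq$ for the positive semidefinite order. If $T$ is a function of one observation, then $\overline{T}$ is its average over the sample.

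\section{Model and Algorithm}
\subsection{Problem Set-up}
The parameter is $\omega=(\beta,\theta)\in\R^{2p}$. For a feature vector $\x\in\R^p$, put $a:=\x^\top\beta$ and $b:=\x^\top\theta$. Given $\x$, an event occurs with probability $\sigma(b)$, and its magnitude $y$ is then exponential with mean $e^a$. An event of magnitude $y$ is detected with known probability $\Gamma(y)$. We record $z=y$ for a detected event and $z=0$ otherwise, and we let $u$ be the indicator of $z>0$.

The data $(\x_i,z_i)_{i=1}^n$ are i.i.d.\ from this model with parameter $\omega_0=(\beta_0,\theta_0)$. We write $a_0,b_0$, and so on, for quantities evaluated at $\omega_0$.

\subsection{Likelihood model and identifiability}
On $(0,\infty)$, the conditional law of $z$ has density
\begin{equation}\label{eq:density}
\Gamma(z)\,\sigma(b)\exp(-a-ze^{-a}).
\end{equation}
This part of the law already determines both parameters, whether or not they are linearly independent.

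\begin{theorem}\label{thm:id}
If $\Gamma>0$ on $(0,\infty)$ and the law of $\x$ is not supported on a proper linear subspace, then $(\beta,\theta)$ is identifiable.
\end{theorem}

\noindent{\bf Form of the loss.} From now on $\Gamma(y)=1-e^{-\lambda_\epsilon y}$ for a given $\lambda_\epsilon>0$, as in \citet{SRW}. Define
\[
q:=\frac{1}{1+\lambda_\epsilon e^{a}}=1-\sigma(a+\log\lambda_\epsilon),\qquad w:=b+\log q .
\]
Thus $q$ is the probability that an event is missed, and $w$ is the log-odds that a recorded zero conceals an event. Up to a term free of $\omega$, the negative log-likelihood of one observation is
\begin{equation}\label{eq:loss}
f(\omega)=\underbrace{ze^{-a}+ua}_{\text{exponential}}\;+\;\underbrace{A(b)-ub}_{\text{logistic}}\;-\;\underbrace{(1-u)A(w)}_{\text{correction}}.
\end{equation}
We will also use two conditional means:
\begin{equation}\label{eq:means}
\begin{aligned}
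\E[1-u\mid\x]&=1-\sigma(b_0)(1-q_0)=\sigma(-b_0)(1+e^{w_0}),\\
\E[z\mid\x]&=\sigma(b_0)\,e^{a_0}(1-q_0^2).
\end{aligned}
\end{equation}
These formulas are derived in Section~\ref{sec:lik}.

\subsection{Algorithm}
The empirical loss is $\L_n(\omega):=\overline{f(\omega)}$, and the estimator is
\[
\wh\in\argmin_{\omega\in\B_2(r)}\L_n(\omega).
\]
It is computed by projected gradient descent with step size $\eta$:
\begin{equation}\label{eq:pgd}
\omega^{t+1}=\mathcal{P}_{\B_2(r)}\big(\omega^t-\eta\nabla\L_n(\omega^t)\big).
\end{equation}
We call $\omega\in\B_2(r)$ \emph{stationary} if $\langle\nabla\L_n(\omega),\omega'-\omega\rangle\geq0$ for all $\omega'\in\B_2(r)$. Every local minimizer on the ball is stationary, including any on the boundary.

\section{Theoretical Guarantees}
We impose one condition each on the design and search radius, on the response, and on the amount of missingness.

\begin{assumption}\label{b1}
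(Design and radius) We have $\|\x\|_2\leq C_X$ almost surely, $\E[\x\x^\top]\succeq C_\lambda I$ with $C_\lambda>0$, and $r\geq2\|\omega_0\|_2$.
\end{assumption}

\begin{assumption}\label{b2}
(Response) For some $C_Y\geq1$, the variable $W:=ze^{-a_0}$ satisfies $\E[W^k\mid\x]\leq k!\,C_Y^k$ for all integers $k\geq1$.
\end{assumption}

\begin{assumption}\label{b3}
(Missingness) Let $M:=e^{rC_X}$. Almost surely, for every $\omega\in\B_2(r)$,
\begin{equation}\label{eq:b3}
\frac{q}{1-\sigma(b)}\leq\rho:=\frac{1}{M\sqrt{1+M^2}}.
\end{equation}
\end{assumption}

These conditions follow from those of \citet{SRW}; in particular, their threshold $r_0$ for the ratio in \eqref{eq:b3} is at most $\rho$. We check this in Section~\ref{sec:compare}. Assumption {\bf B\ref{b2}} holds whenever $W\leq C_Y$, and it also holds in the exact exponential model, with $C_Y=1$. Given {\bf B\ref{b1}}, Assumption {\bf B\ref{b3}} holds whenever $\lambda_\epsilon\geq3M^4$, since the ratio is at most $2M^2/\lambda_\epsilon$.

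Our constants are
\[
\nu^2:=\E\|\x\|_2^2,\qquad \alpha:=\frac{C_\lambda}{36M^5},\qquad N:=\Big(\frac{48\,C_YC_X\nu}{\alpha}\Big)^2 .
\]
For a sub-Gaussian design with parameter $K_X$ we have $\nu^2\leq K_X^2p$. The whole analysis rests on the following bound for a single observation.

\begin{proposition}\label{prop:main}
Under {\bf B\ref{b1}} and {\bf B\ref{b3}}, there is a symmetric matrix $Q=Q(\x,z)$, not depending on $\omega$, such that
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(i)] almost surely, $\nabla^2f(\omega)\succeq Q$ for all $\omega\in\B_2(r)$;
\item[(ii)] $\E Q\succeq\alpha I$;
\item[(iii)] almost surely, $\|Q\|_F\leq(W+2)\|\x\|_2^2$.
\end{enumerate}
\end{proposition}

The proof, like all the others, is in the Supplementary Material. The only negative curvature in \eqref{eq:loss} comes from the correction, and it has rank one. A single use of the Cauchy--Schwarz inequality divides it between the two regression losses, each of which can pay for its share on average.

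By (i), $\nabla^2\L_n(\omega)\succeq\overline{Q}$ simultaneously for all $\omega$ in the ball. Hence $\L_n$ is strongly convex as soon as the one matrix $\overline{Q}$ is close to its mean. This leads to the statistical and algorithmic guarantees.

\begin{theorem}\label{thm:main}
Assume {\bf B\ref{b1}}--{\bf B\ref{b3}}, let $\delta\in(0,1)$, and let $n\geq N\log(4/\delta)$. With probability at least $1-\delta$, we have $\nabla^2\L_n\succeq(\alpha/2)I$ throughout $\B_2(r)$, the global minimizer $\wh$ is the only stationary point and hence the only local minimizer of $\L_n$ in $\B_2(r)$, and
\begin{equation}\label{eq:rate}
\|\wh-\omega_0\|_2\leq\frac{48\,C_Y\nu}{\alpha}\sqrt{\frac{\log(4/\delta)}{n}}.
\end{equation}
For smaller $n$, every global minimizer satisfies \eqref{eq:rate} with the right side multiplied by $2rC_X$.
\end{theorem}

\begin{theorem}\label{thm:alg}
Assume {\bf B\ref{b1}}--{\bf B\ref{b3}}, let $\delta\in(0,1)$ and $n\geq N\log(4/\delta)$, and put $H:=C_X^2(4M^2C_Y+1/4)$. With probability at least $1-\delta-e^{-n}$, for every $\eta\in(0,1/H]$ and every $\omega^0\in\B_2(r)$, the iterates \eqref{eq:pgd} satisfy
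\[
\|\omega^t-\wh\|_2\leq(1-\eta\alpha/2)^t\,\|\omega^0-\wh\|_2\qquad\text{for all }t\geq0.
\]
\end{theorem}

Theorem~\ref{thm:main} implies the original theorem, including \eqref{eq:original} and the sample size $Cp\log p$ (Section~\ref{sec:compare}). As in \citet{SRW}, the constants depend on $C_X$ and $r$. Since $C_X^2\geq pC_\lambda$, they can depend indirectly on the dimension in both papers.

\section{Discussion and Conclusion}
We have shown that the guarantees for PU-OMM follow from strong convexity of the empirical loss, and that strong convexity follows from the concentration of one matrix. The argument uses only two derivatives of the loss, and it does not divide the search ball into regions.

The proof also shows how strong the missingness condition is. Taking $\theta=0$ in \eqref{eq:b3} gives $q\leq\rho/2\leq e^{-2rC_X}/2$, so events must rarely be missed when $rC_X$ is large. The original condition has the same consequence. The simulations of \citet{SRW} show good performance under much heavier missingness, which neither their theorem nor ours covers. Guarantees in that range may well require non-convex methods.

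\newpage
\appendix
\begin{center}
{\bfseries SUPPLEMENTARY MATERIAL}
\end{center}
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:id}}
Divide \eqref{eq:density} by $\Gamma(z)$ and take logarithms. The result is affine in $z$, with slope $-e^{-a}$ and intercept $\log\sigma(b)-a$. The slope determines $a$, and the intercept then determines $b$. So if $(\beta,\theta)$ and $(\tilde\beta,\tilde\theta)$ give the same law, then $\x^\top(\beta-\tilde\beta)=\x^\top(\theta-\tilde\theta)=0$ almost surely. By the condition on $\x$, both differences vanish. \qed

\subsection{Derivation of the Loss and its Derivatives}\label{sec:lik}
With $\mu:=e^{-a}$ we have $q=\mu/(\mu+\lambda_\epsilon)$, so
\[
\int_0^\infty\Gamma(y)\mu e^{-\mu y}\,dy=1-q,\qquad
\int_0^\infty y\,\Gamma(y)\mu e^{-\mu y}\,dy=\frac1\mu-\frac{\mu}{(\mu+\lambda_\epsilon)^2}=e^a(1-q^2).
\]
Since $\sigma(b)=e^b\sigma(-b)$, the probability that $z=0$ is
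\[
1-\sigma(b)(1-q)=\sigma(-b)(1+e^bq)=e^{A(w)-A(b)}.
\]
Together with \eqref{eq:density} and $-\log\sigma(b)=A(b)-b$, these identities give \eqref{eq:loss} and \eqref{eq:means}.

Next, $\partial_aw=-(1-q)$, $\partial_a^2w=-q(1-q)$ and $\partial_bw=1$. Hence $\nabla f=(\x\,\partial_af,\;\x\,\partial_bf)$, where
\begin{equation}\label{eq:grad}
\partial_af=u-ze^{-a}+(1-u)\sigma(w)(1-q),\qquad
\partial_bf=\sigma(b)-u-(1-u)\sigma(w).
\end{equation}
For a direction $v=(v_\beta,v_\theta)$, put $\xi:=\x^\top v_\beta$ and $\zeta:=\x^\top v_\theta$. Then
\begin{equation}\label{eq:hess}
\begin{aligned}
v^\top\nabla^2f\,v={}&ze^{-a}\xi^2+\sigma'(b)\zeta^2+(1-u)\sigma(w)q(1-q)\xi^2\\
&-(1-u)\sigma'(w)\{\zeta-(1-q)\xi\}^2 .
\end{aligned}
\end{equation}

\subsection{Proof of Proposition \ref{prop:main}}
On $\B_2(r)$, both $e^a$ and $e^b$ lie in $[1/M,M]$. Let $m:=M^2+M+\frac12$. By {\bf B\ref{b3}},
\begin{equation}\label{eq:w}
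e^w=e^bq\leq\rho\,\sigma(b)\leq\frac{1}{(1+M)\sqrt{1+M^2}}\leq\frac1m,
\end{equation}
where the last step uses $(1+M)^2(1+M^2)=m^2+M+\frac34$. As $m>1$, it follows that $\sigma'(w)\leq\sigma'(-\log m)=m/(m+1)^2$. Since $m+1=(M^2+\frac14)+(M+\frac54)$, the Cauchy--Schwarz inequality gives
\[
\{\zeta-(1-q)\xi\}^2\leq(|\xi|+|\zeta|)^2\leq(m+1)\left(\frac{\xi^2}{M^2+\frac14}+\frac{\zeta^2}{M+\frac54}\right).
\]
Insert these two bounds in \eqref{eq:hess}, drop the nonnegative third term, and use $e^{-a}\geq1/M$ and $\sigma'(b)\geq M/(1+M)^2$. We obtain $v^\top\nabla^2f\,v\geq D_1\xi^2+D_2\zeta^2$, where
\[
D_1:=\frac zM-\frac{V}{M^2+\frac14},\qquad
D_2:=\frac{M}{(1+M)^2}-\frac{V}{M+\frac54},\qquad
V:=\frac{1-u}{1+1/m}.
\]
This proves (i) with
\[
Q:=\begin{bmatrix}D_1\x\x^\top&0\\0&D_2\x\x^\top\end{bmatrix}.
\]
Since $0\leq z/M\leq W$ and $0\leq V\leq1$, we have $|D_1|\leq W+1$ and $|D_2|\leq1$, which proves (iii).

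For (ii), let $\tau:=\sigma(-b_0)$, so that $1/(2M)\leq\tau\leq M/(1+M)$. Applying {\bf B\ref{b3}} at $(\beta_0,0)$ gives $q_0^2\leq\rho^2/4\leq1/(8M^2)$. Also $e^{a_0+b_0}\geq1/M$, because $\|\omega_0\|_2\leq r/2$. By \eqref{eq:means}, and by \eqref{eq:w} at $\omega_0$,
\[
\E[V\mid\x]=\tau\,\frac{1+e^{w_0}}{1+1/m}\leq\tau,\qquad
\E[z\mid\x]=\tau e^{a_0+b_0}(1-q_0^2)\geq\frac\tau M\Big(1-\frac1{8M^2}\Big).
\]
Therefore, as $M\geq1$,
\begin{align*}
\E[D_1\mid\x]&\geq\tau\left(\frac1{M^2}-\frac1{M^2+\frac14}-\frac1{8M^4}\right)\geq\frac{\tau}{M^4}\Big(\frac15-\frac18\Big),\\
\E[D_2\mid\x]&\geq\tau\left(\frac1{M+1}-\frac1{M+\frac54}\right)=\frac{\tau}{(M+1)(4M+5)}.
\end{align*}
Both bounds are at least $\tau/(18M^4)\geq1/(36M^5)$. Combined with $\E[\x\x^\top]\succeq C_\lambda I$, this gives $\E Q\succeq\alpha I$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
We use the following form of Bernstein's inequality, which is verified at the end of this subsection.

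\begin{lemma}\label{lem:bern}
Assume {\bf B\ref{b1}} and {\bf B\ref{b2}}. Let $T=T(\x,z)$ take values in a Euclidean space, with $\|T\|\leq(W+2)\|\x\|_2$. If $L>0$ and $n\geq(C_X/\nu)^2L$, then with probability at least $1-2e^{-L}$,
\[
\|\overline T-\E T\|\leq24\,C_Y\nu\sqrt{L/n}.
\]
\end{lemma}

We first check that the score $\nabla f(\omega_0)$ has mean zero. By \eqref{eq:means}, $\E[(1-u)\sigma(w_0)\mid\x]=\sigma(-b_0)e^{w_0}=\sigma(b_0)q_0$. So at $\omega_0$ the two expressions in \eqref{eq:grad} have conditional means
\[
\sigma(b_0)\{(1-q_0)-(1-q_0^2)+q_0(1-q_0)\}=0,\qquad
\sigma(b_0)\{1-(1-q_0)-q_0\}=0.
\]
Their absolute values are at most $W+1$ and $1$, so $\|\nabla f(\omega_0)\|_2\leq(W+2)\|\x\|_2$.

Let $L:=\log(4/\delta)$ and $n\geq NL$. Since $\alpha\leq C_\lambda\leq\nu^2$, we have $N\geq(C_X/\nu)^2$. Apply Lemma~\ref{lem:bern} to $\nabla f(\omega_0)$, and to $Q/C_X$ with the Frobenius norm. With probability at least $1-\delta$,
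\begin{equation}\label{eq:event}
\|\nabla\L_n(\omega_0)\|_2\leq24\,C_Y\nu\sqrt{L/n},\qquad
\|\overline Q-\E Q\|_F\leq24\,C_YC_X\nu\sqrt{L/n}\leq\frac\alpha2 .
\end{equation}
On this event, Proposition~\ref{prop:main} gives $\nabla^2\L_n\succeq\overline Q\succeq(\alpha/2)I$ throughout $\B_2(r)$. Hence, for any stationary point $\tilde\omega$ and any $\omega\in\B_2(r)$,
\begin{equation}\label{eq:mono}
\frac\alpha2\|\omega-\tilde\omega\|_2^2
\leq\langle\nabla\L_n(\omega)-\nabla\L_n(\tilde\omega),\omega-\tilde\omega\rangle
\leq\langle\nabla\L_n(\omega),\omega-\tilde\omega\rangle .
\end{equation}
A global minimizer $\wh$ exists by compactness and is stationary. For $\omega=\wh$ the right side of \eqref{eq:mono} is therefore nonpositive, so $\tilde\omega=\wh$. This proves uniqueness. For $\omega=\omega_0$, \eqref{eq:mono} gives $\|\wh-\omega_0\|_2\leq(2/\alpha)\|\nabla\L_n(\omega_0)\|_2$, and \eqref{eq:rate} follows from \eqref{eq:event}.

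Finally, if $n<NL$, then $\|\wh-\omega_0\|_2\leq2r\leq2r\sqrt{NL/n}$, which is $2rC_X$ times the right side of \eqref{eq:rate}. \qed

\begin{proof}[Proof of Lemma \ref{lem:bern}]
Let $X_1,\dots,X_n$ be independent centered random vectors in a Hilbert space, with $\sum_i\E\|X_i\|^k\leq\frac12k!\,s^2c^{k-2}$ for all integers $k\geq2$. \citet[Corollary 1]{PS} show that
\[
\P\Big(\Big\|\sum_iX_i\Big\|>t\Big)\leq2\exp\Big(-\frac{t^2}{2(s^2+ct)}\Big)\qquad\text{for all }t>0;
\]
see also \citet[Proposition B.7]{ACH}. For $t=s\sqrt{2L}+2cL$, the right side is at most $2e^{-L}$.

By {\bf B\ref{b2}} and Minkowski's inequality, $\E[(W+2)^k\mid\x]\leq k!(3C_Y)^k$. Thus
\[
\E\|T-\E T\|^k\leq2^k\,\E\|T\|^k\leq k!\,(6C_Y)^k\nu^2C_X^{k-2},
\]
and we may take $s^2=2n(6C_Y\nu)^2$ and $c=6C_YC_X$. Then $t/n=12C_Y(\nu\sqrt{L/n}+C_XL/n)$. By the condition on $n$, the second term is at most the first.
\end{proof}

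\subsection{Proof of Theorem \ref{thm:alg}}
By {\bf B\ref{b2}}, $\E e^{W/(2C_Y)}\leq2$, so Markov's inequality gives $\P(\overline W>4C_Y)\leq2^ne^{-2n}\leq e^{-n}$. On the ball, \eqref{eq:hess} is at most $(M^2W+\frac14)(\xi^2+\zeta^2)$. Together with Theorem~\ref{thm:main}, this shows that with the stated probability,
\[
(\alpha/2)I\preceq\nabla^2\L_n\preceq HI\qquad\text{on }\B_2(r).
\]
The Jacobian of $\omega\mapsto\omega-\eta\nabla\L_n(\omega)$ is then symmetric with eigenvalues in $[0,1-\eta\alpha/2]$. The ball is convex and projection onto it does not increase distances, so the update \eqref{eq:pgd} is a contraction with factor $1-\eta\alpha/2$. It fixes $\wh$, because $\wh$ is stationary. \qed

\section{Comparison with the Original Statement}\label{sec:compare}
Here we confirm that Theorem~\ref{thm:main} contains Theorem 2 of \citet{SRW}, whose assumptions are labeled A1--A4.

\vspace{1em}
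\noindent{\bf Design and response.} Their A2 and A3 include our two conditions on $\x$. The condition $r\geq2\|\omega_0\|_2$ is a hypothesis of their Proposition 1, to which their theorem refers, and it is used again in their proof of the theorem. Their A3 gives $W\leq C_Y$. This forces $C_Y>1$, since $\E[W\mid u=1,\x]=1+q_0$ by \eqref{eq:means}, and so it implies {\bf B\ref{b2}}. Their A2 gives $\E\exp(x_j^2/K_X^2)\leq2$ for each coordinate, so $\nu^2\leq K_X^2p$ by Jensen's inequality.

Read literally, the bounds in A3 conflict with the everywhere positive density in A1 and with the exponential law of the magnitude. Our proof takes no advantage of this. It does not use A1, and {\bf B\ref{b1}}--{\bf B\ref{b3}} are satisfied by the exact model for any bounded non-degenerate design, any $r\geq2\|\omega_0\|_2$ and any $\lambda_\epsilon\geq3M^4$. The law of $z$ given $\x$ enters only through \eqref{eq:means} and {\bf B\ref{b2}}, so bounded responses with those conditional means are covered as well.

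\vspace{1em}
\noindent{\bf Missingness.} Their A4 bounds the ratio in \eqref{eq:b3} by a constant $r_0$, defined in their supplement by
\[
r_0^2=\inf_{\max_j|t_j|\leq2rC_X}\sigma(t_1)\,\sigma(t_2+\log\lambda_\epsilon)\,e^{t_3}\big[1+\{1-\sigma(t_4+\log\lambda_\epsilon)\}^2\big].
\]
Take $t_1=t_3=-2rC_X$ and $t_2=t_4=0$, and write $d:=1-\sigma(\log\lambda_\epsilon)\in(0,1)$. Then
\[
r_0^2\leq\frac{(1-d)(1+d^2)}{(1+M^2)M^2}\leq\rho^2 .
\]
Their proof applies A4 at every $\omega\in\B_2(r)$ and inside an expectation over $\x$. This is the sense in which we have stated {\bf B\ref{b3}}.

The display in A4 mentions only the sampled points $\x_i$, and our argument covers that reading too. Redefine $D_1=D_2=1$ at every $\x$ for which \eqref{eq:b3} fails somewhere in the ball. Then parts (ii) and (iii) of Proposition~\ref{prop:main} hold without {\bf B\ref{b3}}, and hence so does the probability bound for \eqref{eq:event}. On that event, the conclusions of Theorem~\ref{thm:main} hold for every sample whose points satisfy \eqref{eq:b3} throughout the ball.

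\vspace{1em}
\noindent{\bf Conclusions.} The original proof establishes uniqueness with probability $1-\delta$ for $n\geq Cp\log p$, where $C$ depends on the model parameters and on $\delta$ (see their Lemma 3). Their A1 requires two linearly independent vectors in $\R^p$, so $p\geq2$ and $p\log p>1$. Theorem~\ref{thm:main} therefore gives this conclusion with $C=N\log(4/\delta)$.

For every $n$ and every $\delta\in(0,1)$, Theorem~\ref{thm:main} also gives, with probability at least $1-\delta$,
\[
\|\wh-\omega_0\|_2\leq\frac{48K_X\max\{1,2rC_X\}}{\alpha}\sqrt{\frac{C_Y^2\,p\log(4/\delta)}{n}}.
\]
Since $\log(4/\delta)\leq(1+\log4/\log C_Y)\log(C_Y/\delta)$, this is \eqref{eq:original} without the factor $\log n$.

Lastly, our $\alpha$ has the property required of theirs. By Proposition~\ref{prop:main}(i),
\[
\langle\nabla f(\omega)-\nabla f(\omega_0),\omega-\omega_0\rangle\geq(\omega-\omega_0)^\top Q(\omega-\omega_0).
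\]
Taking expectations shows that the population risk $\Rc:=\E f$ satisfies $\langle\nabla\Rc(\omega),\omega-\omega_0\rangle\geq\alpha\|\omega-\omega_0\|_2^2$ on $\B_2(r)$, which is their Proposition 1. Differentiation under the expectation is valid because \eqref{eq:grad} is locally bounded by a constant multiple of $W+1$. Both values of $\alpha$ depend only on the model parameters, so using theirs in place of ours changes only the constant $C$ in \eqref{eq:original}.

\end{document}
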